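\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{natbib}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qv}{Q_{\mathrm v}}
\renewcommand{\qed}{\hfill$\blacksquare$}

\begin{document}
\begin{frontmatter}

\title{Randomized priors for moving horizon estimation with randomly drifting parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study moving horizon estimation for nonlinear systems with uniformly detectable states and randomly drifting parameters that may be unobservable for long periods. The parameter dynamics satisfy an incremental bounded-energy bounded-state property, under which the known error bound grows linearly with the length $T$ of such a period. We propagate the parameter prior with simulated disturbances. Suppose that the disturbances are independent and sub-Gaussian with known law, the inputs of the parameter dynamics are exogenous, the observability monitor has no false positives, and the horizon is long enough. Then the error grows at most like $\sqrt{T\ln\ln T}$ with high probability, even if the observable times depend on the disturbances. We also quantify what is lost without randomization. For additive zero-mean disturbances of size $\sigma$ and dynamics with a Lipschitz Jacobian, nominal propagation has mean error $O(\sigma\sqrt T+\sigma^{4/3}T)$, and the exponent $4/3$ is sharp. Moreover, for every $n\geq6$ there is a smooth system with $n$ parameters and scalar additive Gaussian noise on which a deterministic estimator needs memory of order at least $T^{1-2/(n-1)}$ to achieve mean error $O(\sqrt T)$ for all inputs. Memory is counted in bits or in continuously updated real numbers. The randomized prediction achieves this error with $n$ real numbers.
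\end{abstract}

\begin{keyword}
Moving horizon estimation, parameter estimation, randomized methods, memory lower bounds.
\end{keyword}

\end{frontmatter}

\section{Introduction}

The parameters of a physical system keep changing while the measurements say nothing about them. During such a period an estimator can only predict, and the quality of this prediction determines how long its model remains useful. If the changes are caused by zero-mean noise, one expects them to cancel in part, so that the error grows like the square root of the elapsed time. In this paper, we ask whether moving horizon estimation (MHE) can achieve this rate when the parameter dynamics are nonlinear, and what it takes to do so.

For exactly known models, robust stability of MHE follows from incremental input/output-to-state stability (i-IOSS), see \cite{Knuefer2023,Schiller2023c}. Unknown constant parameters with insufficient excitation were treated by \cite{Sui2011}, \cite{Schiller2023d}, and \cite{Muntwiler2023}, using different regularizations. The closest work to ours is that of \cite{Schiller2024}, who allow time-varying parameters whose dynamics have an incremental uniform bounded-energy bounded-state (UBEBS) property. Their scheme monitors observability and, in its absence, propagates the parameter prior with the nominal model. The resulting bound contains the sum of all disturbance norms over the unobservable period. It is therefore linear in the length $T$ of that period, which is the correct order for worst-case drift.

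For random disturbances, stochastic contraction theory bounds the distance between noisy and nominal trajectories \citep{Pham2009}. In particular, \cite{Liu2024} obtain the order $\sqrt T$ for additive sub-Gaussian noise and dynamics that are nonexpansive in a (weighted) Euclidean norm. The UBEBS property admits more general metrics. Concentration inequalities for Lipschitz recursions do not need a Euclidean structure \citep{Djellout2004,Dedecker2015}, but they describe concentration around the \emph{mean} trajectory. Zero-mean noise can move this mean systematically, as is well known for Brownian motors \citep{Reimann2002}. Particle methods account for such effects by simulating the noise \citep{Gordon1993}, and connections between sampling and MHE have been explored by \cite{Rawlings2006} and \cite{Krishnan2018}. We are not aware of earlier results on the square-root rate under the UBEBS property, or on whether a deterministic estimator can attain it.

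We modify the scheme of \cite{Schiller2024} in one place: the prior is propagated with a single simulated disturbance sequence. We consider independent sub-Gaussian disturbances with known law and exogenous inputs to the parameter dynamics. With the same monitor and a sufficiently long horizon, the growth of the error bound then drops from $T$ to $\sqrt{T\ln\ln T}$, with high probability and however the observable times depend on the noise (Theorem~\ref{thm:main}). The nominal prior does not have this property. For additive zero-mean noise of size $\sigma\leq1$ and dynamics with a Lipschitz Jacobian, its worst-case error per step is of exact order $\sigma^{4/3}$ (Theorem~\ref{thm:nominal}). Our main negative result is that no deterministic correction of fixed size repairs this in general. For each $n_z\geq6$, we construct a smooth system with $n_z$ parameters on which every deterministic estimator that stores $m$ bits, or $m$ continuously updated real numbers, loses at least $c\,m^{-1/2-1/(n_z-3)}$ per step over long periods for some input (Theorem~\ref{thm:memory}). A loss of order $m^{-1/2}$ is achievable with $m$ real numbers, so the exponent is sharp as $n_z\to\infty$.

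\textit{Notation.}
We write $\I_{[a,b]}$ and $\I_{\geq a}$ for the integers in $[a,b]$ and $[a,\infty)$, and $a_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2=x^\top Qx$ for $Q\succeq0$. The largest eigenvalue of $Q$ is $\overline\lambda(Q)$, and the largest generalized eigenvalue of a pair is $\overline\lambda(A,B)$. Probability and expectation are $\Prob$ and $\Ex$. For a random vector, $\Var X=\Ex\|X-\Ex X\|^2$.

\section{Problem setup}

The system is
\begin{subequations}\label{eq:sys}
\begin{align}
x_{t+1}&=f(x_t,z_t,u_t,w_t),\\
z_{t+1}&=g(z_t,u_t,w_t),\label{eq:sysz}\\
y_t&=h(x_t,z_t,u_t,w_t),
\end{align}
\end{subequations}
where $f,g,h$ are continuous. The state $x$, parameter $z$, known input $u$, disturbance $w$, and output $y$ take values in closed sets $\mathbb X,\mathbb Z,\mathbb U,\mathbb W,\mathbb Y$ in Euclidean spaces of dimensions $n_x,n_z,n_u,n_w,n_y$. We assume that $g$ maps $\mathbb Z\times\mathbb U\times\mathbb W$ into $\mathbb Z$. A solution of \eqref{eq:sys} on a time interval is \emph{admissible} if all its variables lie in these sets. The true trajectory is assumed admissible, with an unknown deterministic initial condition.

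For a given input sequence, $\Phi_{s,t}(z,w)$ denotes the solution of \eqref{eq:sysz} at time $t$ that starts from $z$ at time $s$ and is driven by $w_s,\dots,w_{t-1}$. We use the incremental UBEBS condition of \cite{Schiller2024}. It is imposed on all of $\mathbb Z\times\mathbb U\times\mathbb W$, since the prior is propagated without a state.

\begin{assum}\label{ass:V}
For some continuous $V:\mathbb Z\times\mathbb Z\to\R_{\geq0}$ and some $\underline V,\overline V\succ0$, $\Qv\succeq0$,
\begin{gather*}
\|z-\tilde z\|_{\underline V}\leq V(z,\tilde z)\leq\|z-\tilde z\|_{\overline V},\\
V(g(z,u,w),g(\tilde z,u,\tilde w))\leq V(z,\tilde z)+\|w-\tilde w\|_{\Qv}
\end{gather*}
whenever $z,\tilde z\in\mathbb Z$, $u\in\mathbb U$, and $w,\tilde w\in\mathbb W$.
\end{assum}

Iterating the second inequality gives a constant $L\geq1$ with
\begin{multline}\label{eq:lip}
\|\Phi_{s,t}(z,w)-\Phi_{s,t}(\tilde z,\tilde w)\|\\
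\leq L\|z-\tilde z\|+L\sum_{j=s}^{t-1}\|w_j-\tilde w_j\|_{\Qv}.
\end{multline}

When the outputs carry no information, the smallest possible mean square prediction error is $\Var z_T$. The next observation shows that Assumption~\ref{ass:V}, although a worst-case condition, is exactly what is needed for this variance to behave like that of a random walk.

\begin{prop}\label{prop:var}
Assumption~\ref{ass:V} holds if and only if there is $K\geq1$ such that
\begin{equation}\label{eq:var}
\Var z_T\leq K^2\Big(\Var z_0+\sum_{j=0}^{T-1}\Var w_j\Big)
\end{equation}
for all $T$, all deterministic inputs, and all independent square-integrable $z_0\in\mathbb Z$ and $w_0,\dots,w_{T-1}\in\mathbb W$.
\end{prop}

\begin{pf}
For a function $F$ of independent variables, let $F^{(j)}$ be its value after the $j$th variable is replaced by an independent copy. The Efron--Stein inequality \citep[Thm.~3.1]{Boucheron2013}, summed over coordinates, reads $\Var F\leq\frac12\sum_j\Ex\|F-F^{(j)}\|^2$. Together with \eqref{eq:lip}, this gives \eqref{eq:var} with $K^2=L^2\max\{1,\overline\lambda(\Qv)\}$.

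Conversely, let one of $z_0,w_0,\dots,w_{T-1}$ be uniform on two points and fix the others. Then \eqref{eq:var} says that $\Phi_{0,T}$ is $K$-Lipschitz in that variable. Define
\[
V(z,\tilde z)=\sup\|\Phi_{0,T}(z,w)-\Phi_{0,T}(\tilde z,w)\|,
\]
where the supremum runs over $T\geq0$ and all input and disturbance sequences. This is a metric between $\|z-\tilde z\|$ and $K\|z-\tilde z\|$, so it is continuous. By construction, $V(g(z,u,w),g(\tilde z,u,w))\leq V(z,\tilde z)$. Lipschitz continuity in $w_0$ gives $V(g(\tilde z,u,w),g(\tilde z,u,\tilde w))\leq K\|w-\tilde w\|$. The triangle inequality yields Assumption~\ref{ass:V} with $\Qv=K^2I$. \qed
\end{pf}

Our estimator will draw simulated disturbances $v_t\in\mathbb W$. We allow their law to differ from the true one.

\begin{assum}\label{ass:noise}
The components of $u_t$ on which $g$ depends form a deterministic sequence. The variables $w_0,w_1,\dots$ and $v_0,v_1,\dots$ are mutually independent. There are $\sigma_{\mathrm z},\sigma_{\mathrm w}>0$ and $\vartheta\geq0$ such that, for all $t$,
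\begin{gather*}
\Ex e^{\|w_t\|_{\Qv}^2/\sigma_{\mathrm z}^2}\leq2,\quad
\Ex e^{\|v_t\|_{\Qv}^2/\sigma_{\mathrm z}^2}\leq2,\quad
\Ex e^{\|w_t\|^2/\sigma_{\mathrm w}^2}\leq2,\\
\inf\Ex\|w-v\|_{\Qv}\leq\vartheta,
\end{gather*}
where the infimum is over all couplings $(w,v)$ of the laws of $w_t$ and $v_t$.
\end{assum}

Thus $\sigma_{\mathrm z}$ measures the part of the noise that drives the parameters, and $\sigma_{\mathrm w}$ measures all of it. If the law of the former part is known, we can take $\vartheta=0$. The inputs need not be known in advance, and those that enter only $f$ and $h$ may be generated by arbitrary feedback.

\begin{rem}\label{rem:feedback}
Feedback into $g$ has to be excluded. Let $z=(a,b)$, $z_0=0$, $\mathbb U=[-1,1]$, and
\[
a^+=w,\qquad b^+=b+ua,\qquad y=aw,
\]
with independent uniform signs $w_t$. Assumption~\ref{ass:V} holds with the $1$-norm. The feedback $u_t=\prod_{j=1}^{t-1}y_j=w_0w_{t-1}$ for $t\geq1$ gives $b_T=(T-1)w_0$. The data do not change when all disturbances change sign. Hence every estimator, randomized or not, has mean error at least $T-1$.
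\end{rem}

\section{Detectability and observability concepts}

Both notions in this section are taken from \cite{Schiller2024}. For two trajectories with a common input, $\Delta$ denotes the difference of corresponding variables.

\begin{assum}[i-IOSS]\label{ass:W}
There are a function $W$ on $\mathbb X\times\mathbb X$, matrices $\underline W,\overline W,S_{\mathrm w},Q_{\mathrm w},R_{\mathrm w}\succ0$, and $\eta_{\mathrm w}\in(0,1)$ such that $\|x-\tilde x\|^2_{\underline W}\leq W(x,\tilde x)\leq\|x-\tilde x\|^2_{\overline W}$ and
\begin{multline*}
W(x_{t+1},\tilde x_{t+1})\leq\eta_{\mathrm w}W(x_t,\tilde x_t)+\|\Delta z_t\|_{S_{\mathrm w}}^2\\
+\|\Delta w_t\|^2_{Q_{\mathrm w}}+\|\Delta y_t\|^2_{R_{\mathrm w}}
\end{multline*}
along all pairs of admissible trajectories with a common input.
\end{assum}

\begin{defn}[Observable pairs]\label{def:obs}
Fix $S_{\mathrm o},P_{\mathrm o},Q_{\mathrm o},R_{\mathrm o}\succ0$ and $\eta_{\mathrm o}\in(0,1)$. The set $\mathbb E_N$ consists of the pairs of admissible trajectories on a window $[s,s+N]$, with a common input, for which
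\begin{multline*}
\|\Delta z_s\|^2_{S_{\mathrm o}}\leq\eta_{\mathrm o}^N\|\Delta x_s\|^2_{P_{\mathrm o}}\\
+\sum_{j=s}^{s+N-1}\big(\|\Delta w_j\|^2_{Q_{\mathrm o}}+\|\Delta y_j\|^2_{R_{\mathrm o}}\big).
\end{multline*}
\end{defn}

We make no assumption on how often observable pairs occur. Since observability depends on the trajectory, the times at which they occur are random and in general correlated with the drift.

\section{Moving horizon estimation}

\subsection{Design}

Let $N\geq1$ and $N_t=\min\{t,N\}$. At time $t\geq1$, we minimize
\begin{align}
J_t={}&2\gamma(N_t)\|\hat x_{t-N_t|t}-\bar x_{t-N_t}\|^2_{\overline W}\nonumber\\
&+2\eta^{N_t}\|\hat z_{t-N_t|t}-\bar z_{t-N_t}\|^2_{\overline V}\nonumber\\
&+\sum_{j=t-N_t}^{t-1}\big(2\|\hat w_{j|t}\|_Q^2+\|\hat y_{j|t}-y_j\|_R^2\big)\label{eq:cost}
\end{align}
over all admissible trajectories $(\hat x_{\cdot|t},\hat z_{\cdot|t},\hat w_{\cdot|t},\hat y_{\cdot|t})$ on $[t-N_t,t]$ with the applied input. The weights are those of \cite{Schiller2024}:
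\begin{gather*}
Q=Q_{\mathrm w}+\Qv+Q_{\mathrm o},\qquad R=R_{\mathrm w}+R_{\mathrm o},\\
\gamma(n)=\eta_{\mathrm w}^n+\overline\lambda(P_{\mathrm o},\overline W)\eta_{\mathrm o}^n,\qquad
\max\{\eta_{\mathrm w},\eta_{\mathrm o}\}<\eta<1.
\end{gather*}
A minimizer exists because the feasible set is closed and contains the true trajectory, and the cost is coercive. Its terminal values are the estimates $\hat x_t,\hat z_t$. We write $e_t=(\hat x_t-x_t,\hat z_t-z_t)$ and let $X_t$ be the pair formed by the minimizer and the true trajectory on the window.

As in the original scheme, a monitor decides which estimates become priors. We only require that it has no false positives: the set $\mathcal A$ of \emph{accepted} times satisfies
\begin{equation}\label{eq:monitor}
\mathcal A\subseteq\{t\in\I_{\geq N}:X_t\in\mathbb E_N\}.
\end{equation}
Otherwise, $\mathcal A$ may depend on $w$ and $v$ in any way and may be empty. The construction of monitors is discussed by \cite{Schiller2023d}.

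Starting from guesses $\bar x_0=\hat x_0\in\mathbb X$ and $\bar z_0=\hat z_0\in\mathbb Z$, we set $\bar x_t=\hat x_t$ and
\begin{equation}\label{eq:prior}
\bar z_t=\begin{cases}\hat z_t,&t\in\mathcal A,\\
\Phi_{t-N_t,t}(\bar z_{t-N_t},v),&t\notin\mathcal A.\end{cases}
\end{equation}
The choice $v\equiv0$ is the nominal prior of \cite{Schiller2024}. The additional effort consists of drawing one sample per step and keeping the last $N$ samples.

\subsection{Stability analysis}

The analysis uses two lemmas, proved in the Appendix. The first is a deterministic bound for one window, and is a variant of the two single-window lemmas of \cite{Schiller2024}. Put $\alpha=\max\{\eta_{\mathrm w},\eta_{\mathrm o}\}^{1/2}$ and $\beta=\eta^{1/2}$, so that $\alpha<\beta<1$, and let
\begin{multline*}
\Theta_t=\alpha^{N_t}\|\bar x_{t-N_t}-x_{t-N_t}\|+\beta^{N_t}\|\bar z_{t-N_t}-z_{t-N_t}\|\\
+\Big(\sum_{j=t-N_t}^{t-1}\|w_j\|^2\Big)^{1/2}.
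\end{multline*}

\begin{lem}\label{lem:window}
Under Assumptions~\ref{ass:V} and~\ref{ass:W}, there is $c_0\geq1$, independent of $N$ and of the priors, such that
\begin{align}
\|e_t\|&\leq c_0\beta^{-N_t}\Theta_t&&\text{for all }t\geq1,\label{eq:always}\\
\|e_t\|&\leq c_0\sqrt N\,\Theta_t&&\text{if }t\geq N,\ X_t\in\mathbb E_N.\label{eq:observable}
\end{align}
\end{lem}

The second lemma concerns the error of a simulation that is started at the true parameter,
\[
D(s,r)=\|\Phi_{s,r}(z_s,v)-z_r\|,\qquad s\leq r.
\]
Consider a partition $s=s_0<\dots<s_J=r$. The vector inside the norm is the telescoping sum of $\Phi_{s_j,r}(z_{s_j},v)-\Phi_{s_{j+1},r}(z_{s_{j+1}},v)$. Applying \eqref{eq:lip} on $[s_{j+1},r]$ to each term gives
\begin{equation}\label{eq:subadd}
D(s,r)\leq L\sum_{j=0}^{J-1}D(s_j,s_{j+1}).
\end{equation}
The last accepted time before $t$ is in general not a stopping time. We therefore bound $D$ on all intervals at once.

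\begin{lem}\label{lem:uniform}
Let Assumptions~\ref{ass:V} and~\ref{ass:noise} hold, and fix $t\geq1$ and $\delta\in(0,1/2]$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:uniform}
\max_{t-T\leq s\leq r\leq t}D(s,r)\leq L^2\vartheta T+c_1\sigma_{\mathrm z}\sqrt{T\ln\frac{\ln(4T)}{\delta}}
\end{equation}
for all $T\in\I_{[1,t]}$, where $c_1$ depends only on $L$ and $n_z$.
\end{lem}

We choose the horizon such that
\begin{equation}\label{eq:horizon}
\mu:=3c_0L\kappa<1,\quad\kappa:=c_0\max\{(\alpha/\beta)^N,\sqrt N\beta^N\},
\end{equation}
which holds for all sufficiently large $N$. For a given $t$, let $t_1>\dots>t_k$ be the accepted times among $t,t-N,t-2N,\dots$, and put $t_{k+1}=0$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:V}, \ref{ass:noise}, and~\ref{ass:W} hold, and consider the scheme \eqref{eq:cost}--\eqref{eq:prior} with $N$ satisfying \eqref{eq:horizon}. For every $t\geq1$ and $\delta\in(0,1/2]$, with probability at least $1-\delta$,
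\begin{equation}\label{eq:main}
\|e_t\|\leq C_1\mu^k\|e_0\|+\sum_{i=1}^{k+1}\mu^{(i-2)_+}\rho(t-t_i),
\end{equation}
where $\rho(0)=0$ and, for $T\geq1$,
\[
\rho(T)=C_1\sigma_{\mathrm z}\sqrt{T\ln\frac{\ln(4T)}\delta}+C_1\vartheta T+C_2\sigma_{\mathrm w}\sqrt{\ln\frac{2T}\delta}.
\]
The constant $C_1$ depends only on $c_0,L,n_z$, and $C_2$ depends only on $c_0,L,\eta,N$.
\end{thm}

Some comments on this bound precede the proof.
\begin{itemize}
\item If $\vartheta=0$, an unobservable period of length $T$ contributes $O(\sigma_{\mathrm z}\sqrt{T\ln\ln T}+\sigma_{\mathrm w}\sqrt{\ln T})$. For persistent noise, the corresponding term in \cite{Schiller2024} is of order $\sigma_{\mathrm w}T$.
\item The event on which \eqref{eq:main} holds does not depend on $\mathcal A$. In particular, the bound covers systems that lose observability precisely when the drift is unusually large.
\item The terms $\sigma_{\mathrm z}\sqrt T$ and $\vartheta T$ are unavoidable. This is seen from $z^+=z+w$, $y=0$, with Gaussian $w$ of unknown mean $\pm\vartheta$. We do not claim that the logarithmic factors are optimal.
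\item Simulation has a price. For a random walk, where the nominal prediction is already the mean, it doubles the mean square error that the prior accumulates.
\end{itemize}

\begin{pf*}{Proof of Theorem~\ref{thm:main}.}
Markov's inequality gives
\[
\Prob\big(\|w_{t-j}\|^2>\sigma_{\mathrm w}^2\ln(8j^2/\delta)\big)\leq\delta/(4j^2).
\]
These probabilities sum to less than $\delta/2$. Hence, with probability at least $1-\delta$, both \eqref{eq:uniform} and
\begin{equation}\label{eq:maxw}
\max_{t-T\leq j<t}\|w_j\|\leq\sigma_{\mathrm w}\sqrt{3\ln(2T/\delta)}
\end{equation}
hold for all $T\in\I_{[1,t]}$. The rest of the proof is pathwise.

Let $\mathcal G$ consist of $0$ and the positive numbers among $t,t-N,\dots$. For $i\in\I_{[1,k+1]}$, define
\begin{gather*}
D_i=\max_{t_i\leq s\leq r\leq t}D(s,r),\quad
\Omega_i=c_0\beta^{-N}\sqrt N\max_{t_i\leq j<t}\|w_j\|,\\
E_i=c_0L\|e_{t_i}\|+c_0D_i+\Omega_i,
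\end{gather*}
where an empty maximum is zero. Consider any $r\in\mathcal G$ with $r\geq t_i$ such that $(t_i,r]$ contains no accepted time of $\mathcal G$. By \eqref{eq:prior}, $\bar z_r=\Phi_{t_i,r}(\hat z_{t_i},v)$, so \eqref{eq:lip} gives
\begin{equation}\label{eq:priorerr}
\|\bar z_r-z_r\|\leq L\|e_{t_i}\|+D_i.
\end{equation}
We claim that for all such $r$,
\begin{equation}\label{eq:between}
\|e_r\|\leq2E_i.
\end{equation}
This is clear for $r=t_i$. If $t_i<r<N$, then $t_i=0$, and \eqref{eq:always} gives $\|e_r\|\leq2c_0\|e_0\|+\Omega_i\leq2E_i$. If $r>t_i$ and $r\geq N$, then \eqref{eq:always} and \eqref{eq:priorerr}, the latter at time $r-N$, give $\|e_r\|\leq\kappa\|e_{r-N}\|+E_i$. Since $\kappa<1/3$, the claim follows by induction.

Now let $i\geq2$. The accepted time $t_{i-1}$ uses the priors from time $r=t_{i-1}-N$, to which \eqref{eq:priorerr} and \eqref{eq:between} apply. Condition \eqref{eq:horizon} implies $\sqrt N\leq\beta^{-N}$. Hence \eqref{eq:observable} yields
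\begin{align*}
\|e_{t_{i-1}}\|&\leq\kappa(\|e_r\|+\|\bar z_r-z_r\|)+\Omega_i\\
&\leq3\kappa E_i+\Omega_i\leq\mu\|e_{t_i}\|+D_i+2\Omega_i.
\end{align*}
We iterate this inequality and use \eqref{eq:between} with $i=1$ and $r=t$ to obtain
\[
\|e_t\|\leq2c_0L\Big(\mu^k\|e_0\|+\sum_{i=1}^{k+1}\mu^{(i-2)_+}(D_i+2\Omega_i)\Big).
\]
Inserting \eqref{eq:uniform} and \eqref{eq:maxw} with $T=t-t_i$ proves \eqref{eq:main}. \qed
\end{pf*}

\section{Limitations of deterministic estimators}

To isolate the prediction problem, we now consider systems with $f\equiv0$, $\mathbb Z=\R^{n_z}$, $\mathbb W=\R^{n_w}$, a known $z_0$, deterministic inputs, and
\begin{equation}\label{eq:blind}
z_{t+1}=g_0(z_t,u_t)+Bw_t,\qquad y_t=0,
\end{equation}
where the $w_t$ are independent with zero mean. Assumption~\ref{ass:W} holds trivially. Since the noise is additive, the nominal model gives the exact conditional mean of every single step.

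If no time is accepted, \eqref{eq:prior} reduces to $\bar z_{t+1}=g(\bar z_t,u_t,v_t)$, a recursion on $n_z$ real numbers. If $v_t$ has the law of $w_t$, then $\bar z_T$ is an independent copy of $z_T$. Under Assumption~\ref{ass:V} and with $\Ex\|w_t\|^2\leq\sigma^2$, Proposition~\ref{prop:var} gives
\begin{equation}\label{eq:benchmark}
\Ex\|\bar z_T-z_T\|^2=2\Var z_T\leq2K^2\sigma^2T
\end{equation}
for every input sequence. We compare deterministic estimators with this benchmark.

\subsection{The nominal prior}

For \eqref{eq:blind} with $v\equiv0$, the optimal cost in \eqref{eq:cost} is zero. The scheme therefore returns $\hat z_T=\Phi_{0,T}(z_0,0)$, whatever the horizon and the monitor. A second-order expansion suggests a bias of order $\sigma^2$ per step. For small $\sigma$, the true worst case is larger.

\begin{thm}\label{thm:nominal}
Let \eqref{eq:blind} satisfy Assumption~\ref{ass:V}, let $\Ex\|w_t\|^2\leq\sigma^2$, and let $g_0(\cdot,u)$ have an $M$-Lipschitz Jacobian for all $u\in\mathbb U$, where $\sigma,M>0$. Then
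\begin{equation}\label{eq:nominal}
\Ex\|\Phi_{0,T}(z_0,0)-z_T\|\leq C\big(\sigma\sqrt T+\sigma^{4/3}T\big),
\end{equation}
where $C$ depends only on $K,L,M$. Conversely, there is such a system with $n_z=2$ and no input for which, with $w_t$ uniform on $\{-\sigma,\sigma\}$, the left-hand side is at least $\sigma^{4/3}T/9$ for all $\sigma\in(0,1]$ and all $T$.
\end{thm}

\begin{pf}
Let $\tau=\max\{1,\lfloor(KLM\sigma)^{-2/3}\rfloor\}$. Fix a time $s$, condition on $z_s$, and put $d_j=z_{s+j}-\Phi_{s,s+j}(z_s,0)$. Taylor's formula gives
\[
d_{j+1}=A_jd_j+Bw_{s+j}+r_j,\qquad\|r_j\|\leq\tfrac M2\|d_j\|^2,
\]
where the $A_j$ are the Jacobians along the nominal trajectory. Their consecutive products are Jacobians of the nominal flow, and thus have norm at most $L$ by \eqref{eq:lip}. Taking expectations and using \eqref{eq:var}, we find that $b_j=\|\Ex d_j\|$ satisfies
\[
b_j\leq\frac{LM}2\sum_{i<j}\big(b_i^2+K^2\sigma^2i\big).
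\]
We have $b_0=b_1=0$. If $2\leq j\leq\tau$ and $b_i\leq K\sigma\sqrt i$ for all $i<j$, then $b_j\leq LMK^2\sigma^2j^2\leq K\sigma\sqrt j$. By induction and \eqref{eq:var}, $\Ex\|d_j\|\leq2K\sigma\sqrt j$ for all $j\leq\tau$.

Now split $[0,T]$ into blocks of length $\tau$ and a remainder. Inequality \eqref{eq:subadd} with $v\equiv0$ gives
\[
\Ex D(0,T)\leq2KL\sigma\big(T/\sqrt\tau+\sqrt T\big).
\]
Since $\tau\geq\frac12(KLM\sigma)^{-2/3}$, this proves \eqref{eq:nominal}. The lower bound is proved in Section~\ref{sec:example}. \qed
\end{pf}

\subsection{Arbitrary estimators with finite memory}

One may try to remove the bias by propagating a covariance, higher moments, sigma points, or a longer data window along with the prior. The following class covers such designs when their updates are continuous or their memory is digital.

\begin{defn}\label{def:det}
A \emph{deterministic estimator with memory $m$} is a recursion
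\[
\xi_{t+1}=F_t(\xi_t,u_t,y_t),\qquad\hat z_t=G_t(\xi_t)
\]
with fixed $\xi_0$ and arbitrary maps $G_t$, such that either
\begin{itemize}
\item[(R)] $\xi_t\in\R^m$ and the maps $F_t$ are continuous, or
\item[(B)] $\xi_t\in\{0,1\}^m$ and the maps $F_t$ are arbitrary.
\end{itemize}
The maps may depend on the system, on $z_0$, on the law of the noise, and on the final time $T$.
\end{defn}

Some restriction of this kind is needed, since a single real number with discontinuous updates can encode the entire input history.

\begin{thm}\label{thm:memory}
(a) For every $n_z\geq6$, there are constants $c,C>0$ and a system \eqref{eq:blind} with scalar standard Gaussian $w_t$ that has the following properties. It satisfies Assumption~\ref{ass:V}, $\mathbb U$ is convex (and unbounded), $g_0$ is $C^\infty$, and each derivative of $g_0$ with respect to $z$ of order at least one is bounded on $\R^{n_z}\times\mathbb U$. For every $m\geq1$, every $T\geq Cm$, and every deterministic estimator with memory $m$, some input sequence gives
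\begin{equation}\label{eq:lower}
\Ex\|\hat z_T-z_T\|\geq c\,T\,m^{-\frac12-\frac1{n_z-3}}.
\end{equation}
(b) Let \eqref{eq:blind} satisfy Assumption~\ref{ass:V}, with $n_u\geq1$ and $\Ex\|w_t\|^2\leq\sigma^2$. For every $m\geq n_z+n_u$, there is an estimator of type (R) with memory $m$ such that
\[
\Ex\|\hat z_T-z_T\|\leq C'\sigma\big(\sqrt T+Tm^{-1/2}\big)
\]
for all $T$ and all inputs, where $C'$ depends only on $K,L,n_z,n_u$.
\end{thm}

We note three points before giving the proof.
\begin{itemize}
\item On the system in (a), every deterministic estimator of fixed size has a worst-case error that is linear in $T$. To match \eqref{eq:benchmark} up to a constant factor for all inputs, it needs $m\geq c'T^{1-2/(n_z-1)}$ for some $c'>0$. For large $n_z$, this is close to storing the whole unobservable period.
\item The bad input depends on the estimator. In particular, if the sequence $v$ is fixed and known, an input can be tailored to it. This is why the inputs of $g$ must not depend on $v$.
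\item The exponents in (a) and (b) agree as $n_z\to\infty$. We do not determine the exact exponent for fixed $n_z$, and (a) makes no claim for $n_z\leq5$.
\end{itemize}

The system in (a) works in rounds. It first stores a random point. The input then describes, piece by piece, a function with more features than the estimator can remember. The value of this function at the stored point is added to an accumulator, so the resulting prediction errors add up over the rounds. The proof uses three classical devices: disjoint bumps from lower bounds for numerical integration \citep{Novak1988}, the antipodal argument of \cite{DeVore1989}, and the counting argument for deterministic streaming algorithms of \cite{Alon1999}.

\begin{pf*}{Proof of Theorem~\ref{thm:memory}.}
We prove (a) in four steps.

\emph{Step 1: The system.}
Let $d=n_z-3\geq3$ and write $z=(r,a,b,s)\in\R\times\R^d\times\R\times\R$, with $z_0=0$. The noise is added to $r$ only. Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$, $0\leq\chi'\leq1$, and $\chi'=1$ on $[1,\infty)$. Then $(x-1)_+\leq\chi(x)\leq x_+$. With $\langle a\rangle=(1+\|a\|^2)^{1/2}$, define
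\begin{align*}
g^{\mathrm{write}}(z)&=\big(r,\,a,\,b+\chi(\theta(\ell-\langle a-p\rangle)-b),\,s\big),\\
g^{\mathrm{shift}}(z)&=\big(0,\,(r,a_1,\dots,a_{d-1}),\,b,\,s\big),\\
g^{\mathrm{flush}}(z)&=(0,\,0,\,0,\,s+b).
\end{align*}
The input consists of $\theta\in[0,1]$, $p\in\R^d$, $\ell\in\R$, and three convex weights. The map $g_0$ is the corresponding convex combination of the three maps. It has the stated smoothness.

All three maps are nonexpansive in the norm
\[
|z|_*=\max\{\|(r,a)\|,|b|\}+|s|.
\]
For the shift and the flush this is immediate. For the write map, the partial derivatives of $(b,x)\mapsto b+\chi(x-b)$ are nonnegative and sum to one, and $x=\theta(\ell-\langle a-p\rangle)$ is $1$-Lipschitz in $a$. Hence $|\Delta b^+|\leq\max\{|\Delta b|,\|\Delta a\|\}$. Convex combinations are nonexpansive as well, so Assumption~\ref{ass:V} holds with $V(z,\tilde z)=|z-\tilde z|_*$ and $\Qv=1$.

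We only use the three pure modes. Then $b$ stays nonnegative, and a write with $\theta=0$ acts as the identity. We call it an \emph{idle} step.

\emph{Step 2: One round.}
For an integer $q\geq2$ to be chosen, put
\[
J=q^d,\qquad\ell=\sqrt J/q=J^{1/2-1/d}.
\]
Divide $[-\sqrt J,\sqrt J]^d$ into $J$ cubes of side $2\ell$ with centers $p_1,\dots,p_J$. Let $\phi_i(a)=(\ell-\langle a-p_i\rangle)_+$. At every point $a$, at most one of these bumps is nonzero.

A round starts right after a flush, when $a=0$, $b=0$, and $r$ is a single noise sample. Given $\theta,\theta'\in[0,1]^J$, the round $\mathcal R(\theta,\theta')$ consists of the following phases.
\begin{itemize}
\item[1.] Repeat $d$ times: $J-1$ idle steps, then one shift.
\item[2.] For $i=1,\dots,J$, write with $(\theta_i,p_i,\ell)$.
\item[3.] For $i=1,\dots,J$, write with $(\theta_i',p_i,\ell)$.
\item[4.] Flush.
\end{itemize}
Its length is $(d+2)J+1$. After phase~1, the components of $a$ are sums of $J$ noise samples over disjoint sets of times. Thus $a\sim\mathcal N(0,JI_d)$, and $a$ stays constant during phases~2 and~3.

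A write with $(\theta_i,p_i,\ell)$ leaves $b$ unchanged if $\phi_i(a)=0$. In general, it gives
\[
\max\{b,\theta_i\phi_i(a)-1\}\leq b^+\leq\max\{b,\theta_i\phi_i(a)\}.
\]
Therefore the round increases $s$ by an amount in $[S-1,S]$, where
\begin{equation}\label{eq:increment}
S=\sum_{i=1}^J\max\{\theta_i,\theta_i'\}\phi_i(a).
\end{equation}

The density of $a$ is at least $(2\pi eJ)^{-d/2}$ on $[-\sqrt J,\sqrt J]^d$. If $\ell\geq4$, then $\phi_i\geq\ell/2$ on the ball of radius $\ell/4$ around $p_i$. Since $\ell^d=J^{d/2}/J$, there is $c_d>0$, depending only on $d$, with
\begin{equation}\label{eq:bump}
\Ex\phi_i(a)\geq c_d\,\ell/J\qquad\text{for all }i.
\end{equation}
We take the smallest $q\geq2$ for which $J\geq6m$ and $\ell=q^{d/2-1}\geq\max\{4,16/c_d\}$. It exists because $d\geq3$, and it satisfies $J\leq C_dm$ with $C_d$ depending only on $d$.

\emph{Step 3: A collision in the memory.}
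Fix the memory content at the start of a round. Since $y\equiv0$, the content after phase~2 is a deterministic function $\Xi(\theta)$. We claim that there are $\theta,\theta'\in[0,1]^J$ with
\begin{equation}\label{eq:collision}
\Xi(\theta)=\Xi(\theta'),\qquad\sum_i|\theta_i-\theta_i'|\geq J/4.
\end{equation}

In case (B), $\Xi$ is constant on a subset of $\{0,1\}^J$ with at least $2^{J-m}$ elements. By Hoeffding's inequality, a Hamming ball of radius $J/4$ has at most $2^Je^{-J/8}$ elements. This is less than $2^{J-m}$ because $J\geq6m$. So the subset contains a pair as in \eqref{eq:collision}.

In case (R), $\Xi$ is continuous. For a unit vector $\omega\in\R^{m+1}$, the polynomial $P_\omega(x)=\sum_{j=0}^m\omega_jx^j$ has at most $m$ zeros. Hence the $(m+1)$th smallest of $|P_\omega(1)|,\dots,|P_\omega(J)|$ is positive. By continuity and compactness, it is at least some $\varepsilon>0$ for all $\omega$. Let
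\[
\theta_i(\omega)=\tfrac12\big(1+\operatorname{sat}(P_\omega(i)/\varepsilon)\big),
\]
where $\operatorname{sat}$ is the projection onto $[-1,1]$. The Borsuk--Ulam theorem states that a continuous map from the unit sphere of $\R^{m+1}$ to $\R^m$ agrees at some antipodal pair. Thus $\Xi(\theta(\omega))=\Xi(\theta(-\omega))$ for some $\omega$. These two arguments differ by $1$ in at least $J-m$ coordinates, which proves \eqref{eq:collision}.

Exchanging $\theta$ and $\theta'$ if necessary, we may assume that $\sum_i(\theta_i-\theta_i')_+\geq J/8$.

\emph{Step 4: Accumulation.}
The rounds $\mathcal R(\theta,\theta')$ and $\mathcal R(\theta',\theta')$ differ only in phase~2, so they leave the estimator with the same memory content. By \eqref{eq:increment} and \eqref{eq:bump}, the expected increment of $s$ in the first exceeds that in the second by at least
\[
\sum_i(\theta_i-\theta_i')_+\Ex\phi_i(a)-1\geq\frac{c_d\ell}8-1\geq\frac{c_d\ell}{16}.
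\]

We now build two input sequences. Both start with one flush. At the start of each round, the memory contents under the two sequences coincide. We apply Step~3 to this common content, and append $\mathcal R(\theta,\theta')$ to the first sequence and $\mathcal R(\theta',\theta')$ to the second. If $T\geq(d+3)J$, at least $T/(2(d+3)J)$ rounds fit before time $T$. The remaining steps are idle.

The estimator returns the same deterministic $\hat z_T$ for both sequences, while the two values of $\Ex s_T$ differ by at least $c_d\ell T/(32(d+3)J)$. For one of the sequences, the mean error is at least half of this difference. Since $\ell/J=J^{-1/2-1/d}$ and $J\leq C_dm$, this proves \eqref{eq:lower} with $C=(d+3)C_d$.

\emph{Proof of (b).}
Let $\tau=\lfloor(m-n_z)/n_u\rfloor$, so that $\tau\geq m/(2(n_z+n_u))$. The estimator stores a point $\zeta_i$ and the inputs received since time $i\tau$, where
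\[
\zeta_0=z_0,\qquad\zeta_{i+1}=\Ex\,\Phi_{i\tau,(i+1)\tau}(\zeta_i,w).
\]
This update is continuous in $\zeta_i$ and the inputs, by \eqref{eq:lip} and dominated convergence. For $i=\lfloor T/\tau\rfloor$, let $\hat z_T=\Ex\,\Phi_{i\tau,T}(\zeta_i,w)$. Telescoping and \eqref{eq:lip} give
\begin{multline*}
\|z_T-\hat z_T\|\leq L\sum_{j<i}\|\Phi_{j\tau,(j+1)\tau}(\zeta_j,w)-\zeta_{j+1}\|\\
+\|\Phi_{i\tau,T}(\zeta_i,w)-\hat z_T\|.
\end{multline*}
Each norm is the deviation of a random vector from its mean. By \eqref{eq:var}, the expectation of the right-hand side is at most $KL\sigma T/\sqrt\tau+K\sigma\sqrt T$. \qed
\end{pf*}

\section{Analytical example}\label{sec:example}

Let $\psi(a)=\int_0^a\min\{|x|,1\}\,dx$ and $H=|\psi|$. Thus $H$ is the Huber function, equal to $a^2/2$ on $[-1,1]$. Consider $z=(a,s)$ with $z_0=0$, $y=0$, and
\[
a^+=a-\psi(a)+w,\qquad s^+=s+H(a),
\]
where $w$ is uniform on $\{-\sigma,\sigma\}$ and $0<\sigma\leq1$. One can think of $a$ as a misalignment with nonlinear relaxation and of $s$ as the wear that it causes. Both $\psi$ and $H$ have Lipschitz derivatives. Since $0\leq\psi'\leq1$, we have $|\Delta a-\Delta\psi|=|\Delta a|-|\Delta\psi|$, and also $|\Delta H|\leq|\Delta\psi|$. Hence Assumption~\ref{ass:V} holds with $V=|\Delta a|+|\Delta s|$ and $\Qv=1$.

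The nominal prediction stays at zero. To bound its error from below, put $\lambda=2\sigma^{2/3}$ and $\varphi(a)=\lambda H(a/\lambda)$. This function is convex and $1$-Lipschitz, satisfies $\varphi(a)\leq|a|$, and equals $a^2/(2\lambda)$ on $[-\lambda,\lambda]$. Fix $a$ and let $a'=a-\psi(a)$. Then $|a'|\leq|a|$ and $\varphi(a')\geq\varphi(a)-H(a)$.

If $|a|\leq\sigma^{2/3}$, then $|a'\pm\sigma|\leq\lambda$, and so
\[
\Ex\varphi(a'+w)=\varphi(a')+\sigma^{4/3}/4.
\]
If $|a|>\sigma^{2/3}$, then $H(a)\geq\sigma^{4/3}/2$, and $\Ex\varphi(a'+w)\geq\varphi(a')$ by convexity. In both cases, the conditional expectation of $\varphi(a)+2s$ increases by at least $\sigma^{4/3}/4$ in one step. Consequently,
\[
\sqrt5\,\Ex\|z_T\|\geq\Ex\big(\varphi(a_T)+2s_T\big)\geq\sigma^{4/3}T/4.
\]
Since $4\sqrt5<9$, this proves the lower bound in Theorem~\ref{thm:nominal}.

Now use the randomized prior, with $v_t$ distributed as $w_t$ and no accepted times. Changing one disturbance changes $z_T$ by at most the same amount, so \eqref{eq:benchmark} holds with $K=1$. The MHE estimate is $\hat z_T=\Phi_{T-N_T,T}(\bar z_{T-N_T},0)$, which differs from $\bar z_T$ by at most $N\sigma$. Therefore
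\[
\Ex\|\hat z_T-z_T\|\leq\sigma\big(\sqrt{2T}+N\big).
\]
For $\sigma=10^{-1}$, $N=20$, and $T=10^5$, these formulas give a mean error above $515$ with the nominal prior and below $47$ with the randomized one.

\appendix
\section{Proof of Lemma~\ref{lem:window}}

\begin{pf}
Write $n=N_t$ and $s=t-n$. Let $\Delta$ denote differences between the minimizer and the true trajectory. The symbol $\lesssim$ hides constants that are independent of $N$, $t$, and the priors. Note that $\alpha^{2n}\lesssim\gamma(n)\lesssim\alpha^{2n}$.

The true trajectory is feasible and has cost $\lesssim\Theta_t^2$, so the same bound holds for the optimal cost. By the triangle inequality,
\begin{multline}\label{eq:opt}
\alpha^n\|\Delta x_s\|+\beta^n\|\Delta z_s\|\\
+\Big(\sum_{j=s}^{t-1}\big(\|\Delta w_j\|^2+\|\Delta y_j\|^2\big)\Big)^{1/2}\lesssim\Theta_t.
\end{multline}
From \eqref{eq:lip}, \eqref{eq:opt}, and the Cauchy--Schwarz inequality,
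\[
\max_{s\leq j\leq t}\|\Delta z_j\|\lesssim\|\Delta z_s\|+\sqrt n\,\Theta_t.
\]
Iterating Assumption~\ref{ass:W} over the window and using $\eta_{\mathrm w}\leq\alpha^2<1$ gives
\begin{multline*}
\|\Delta x_t\|^2\lesssim\alpha^{2n}\|\Delta x_s\|^2+\max_{s\leq j\leq t}\|\Delta z_j\|^2\\
+\sum_{j=s}^{t-1}\big(\|\Delta w_j\|^2+\|\Delta y_j\|^2\big).
\end{multline*}
Together, these bounds yield
\begin{equation}\label{eq:reduce}
\|e_t\|\lesssim\|\Delta z_s\|+\sqrt n\,\Theta_t.
\end{equation}
By \eqref{eq:opt}, $\|\Delta z_s\|\lesssim\beta^{-n}\Theta_t$. Since $\sqrt n\lesssim\beta^{-n}$, inequality \eqref{eq:reduce} implies \eqref{eq:always}. If $n=N$ and $X_t\in\mathbb E_N$, then Definition~\ref{def:obs}, $\eta_{\mathrm o}\leq\alpha^2$, and \eqref{eq:opt} give $\|\Delta z_s\|\lesssim\Theta_t$. In this case, \eqref{eq:reduce} implies \eqref{eq:observable}. \qed
\end{pf}

\section{Proof of Lemma~\ref{lem:uniform}}

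We use the following result of \cite[Thm.~1]{Kontorovich2014}. Let $Y_1,\dots,Y_n$ be independent random elements of a Polish space with metric $\mathrm d$, and let $Y_j'$ be an independent copy of $Y_j$. Suppose that $\Ex\cosh(\lambda\,\mathrm d(Y_j,Y_j'))\leq e^{\lambda^2\varsigma^2/2}$ for all $j$ and all $\lambda\in\R$. If a real function $F$ satisfies $|F(y)-F(y')|\leq\sum_j\mathrm d(y_j,y_j')$, then
\begin{equation}\label{eq:kont}
\Prob(|F(Y)-\Ex F(Y)|>x)\leq2e^{-x^2/(2n\varsigma^2)},\quad x>0.
\end{equation}

\begin{pf}
Let $Z=\|w_j-w_j'\|_{\Qv}$, where $w_j'$ is an independent copy of $w_j$. By convexity and Assumption~\ref{ass:noise}, $\Ex e^{Z^2/(4\sigma_{\mathrm z}^2)}\leq2$. Hence $\Ex Z^{2i}\leq i!\,(2\sigma_{\mathrm z})^{2i}$ for all $i$. Since $(2i)!\geq2^i(i!)^2$, it follows that $\Ex\cosh(\lambda Z)\leq e^{2\lambda^2\sigma_{\mathrm z}^2}$. Thus \eqref{eq:kont} applies to $Y_j=\Qv^{1/2}w_j$ with $\varsigma=2\sigma_{\mathrm z}$, and likewise to $\Qv^{1/2}v_j$.

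Fix $s<r$ and $\delta'\in(0,1)$. Condition on $z_s$, which is independent of $v$ and of $w_s,w_{s+1},\dots$. The inputs of $g$ are deterministic. By \eqref{eq:lip}, each coordinate of $\Phi_{s,r}(z_s,w)/L$ is therefore a function of $Y_s,\dots,Y_{r-1}$ to which \eqref{eq:kont} applies, and the same holds for $v$. Coupling $w_j$ and $v_j$ independently for each $j$ and using \eqref{eq:lip} shows that the conditional means of $\Phi_{s,r}(z_s,w)$ and $\Phi_{s,r}(z_s,v)$ differ by at most $L\vartheta(r-s)$. A union bound over the $2n_z$ coordinates gives, with probability at least $1-\delta'$,
\begin{equation}\label{eq:single}
D(s,r)\leq L\vartheta(r-s)+6L\sigma_{\mathrm z}\sqrt{n_z(r-s)\ln\frac{4n_z}{\delta'}}.
\end{equation}

Apply \eqref{eq:single} to each dyadic interval $[t-q2^p,t-(q-1)2^p]$ contained in $[0,t]$, where $p\geq0$ and $q\geq1$, with
\[
\delta'=\delta_{p,q}=\frac{\delta}{6(p+1)^2q^2}.
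\]
These numbers sum to less than $\delta/2$. We work on the event that all these bounds hold.

Let $T\in\I_{[1,t]}$, $P=\lfloor\log_2T\rfloor$, and $\Lambda=\ln(\ln(4T)/\delta)\geq1$. Any interval $[s,r]\subseteq[t-T,t]$ is the concatenation of its maximal dyadic subintervals. There are at most two of each length $2^p$, and they satisfy $p\leq P$ and $q\leq2^{P+1-p}$. Since $P+1\leq2\ln(4T)$ and $\delta\leq1/2$, we have $\ln(p+1)\leq\Lambda$. Hence
\[
\ln(4n_z/\delta_{p,q})\leq(5+\ln(24n_z))\,\Lambda\,(P+1-p).
\]
We insert \eqref{eq:single} into \eqref{eq:subadd}. The terms containing $\vartheta$ sum to at most $L^2\vartheta T$. Up to a factor that depends only on $L$ and $n_z$, the others sum to at most
\[
\sigma_{\mathrm z}\sqrt\Lambda\sum_{p=0}^P\sqrt{2^p(P+1-p)}\leq\sigma_{\mathrm z}\sqrt{\Lambda T}\sum_{i\geq0}\sqrt{2^{-i}(i+1)}.
\]
The last series converges, which proves \eqref{eq:uniform}. \qed
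\end{pf}

\end{document}
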